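# Epistemic Privacy Under Log-Submodular and Log-Supermodular Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disclosure $B$ is safe for a sensitive property $A$ if no admissible prior $P$ has $P[A\mid B]>P[A]$. Evfimievski, Fagin, and Woodruff proved that testing safety is intractable for a family of priors constructed for that purpose. For the natural families of log-submodular and log-supermodular priors, the complexity was left open. We treat both families, with $A$ and $B$ given as truth tables over the $N=2^n$ possible databases.

For log-submodular priors, we prove that testing safety is coNP-hard, even when $A$ and $B$ share a single database. Assuming the Satisfiability Hypothesis, no polynomial-time test can even distinguish a safe disclosure from one that multiplies some user's confidence by $2^{(\log N)^{1-\delta}}$, for any fixed $0<\delta<1$. For log-supermodular priors, we give an exact combinatorial characterization of safety that can be checked in $O(N^2\log N)$ time.

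Additional Key Words and Phrases: Auditing, correlation inequalities, entropy, privacy, submodularity

## 1. Introduction

An auditor who reviews a query log must decide whether a past answer made a sensitive fact more credible to its recipient. The auditor seldom knows what the recipient believed beforehand, and therefore checks a whole family of prior distributions. A larger family gives a stronger guarantee, provided that the check can still be carried out.

The usual starting point is to assume that records are independent. This can be relaxed in two opposite directions. Under a *log-supermodular* prior, the presence of one record can only favor the presence of another, once all remaining records are fixed. Under a *log-submodular* prior, it can only disfavor it. The second situation arises when a user with an independent prior learns that a monotone query has the answer "no." This article shows that the two relaxations have very different computational costs.

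### 1.1. Privacy Tests in Query Auditing

Miklau and Suciu [2004] characterized the pairs $A,B$ that are independent under every product distribution. Evfimievski et al. [2010], henceforth EFW, introduced the one-sided requirement $P[A\mid B]\le P[A]$, and tested it for product distributions in time $N^{O(\log\log N)}$.

The hardness theorem of EFW (their Theorem 6.3) concerns families defined by $\mathrm{poly}(N)$ quadratic constraints. It provides one such family that has no $\mathrm{poly}(N)$-time test, even after preprocessing, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. That family is designed to encode MAX-CUT: its constraints force certain probabilities to take one of two values.

The log-submodular and log-supermodular families are also defined by $\mathrm{poly}(N)$ quadratic constraints, and EFW suggest heuristics for them. For the log-supermodular family they also give a necessary criterion and a different sufficient criterion (their Propositions 5.9 and 5.11). We know of no later work that settles the complexity for either family.

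These two families are central to the theory of positive and negative dependence [Pemantle 2000]. Related questions include the equality cases of correlation inequalities [Chan and Pak 2026] and the complexity of linear information inequalities [Hannula 2023].

### 1.2. Summary of Results

Our main result, Theorem 5.1, replaces the purpose-built family of EFW by the family of all log-submodular distributions. Testing safety for it is coNP-hard under deterministic reductions. The same holds for every subfamily that contains the product distributions conditioned on a down-set. The prior family now has no connection with the hard instance, so the constraints that EFW wrote into the family must be enforced by $A$ and $B$ alone.

Theorem 5.5 shows that the hardness is robust. It assumes the Satisfiability Hypothesis of Stearns and Hunt [1990], which is weaker than the recently refuted Exponential Time Hypothesis and remains open [MIT Hardness Group 2026]. Under this assumption, safety cannot be distinguished in polynomial time from a confidence gain by a factor of $2^{(\log N)^{1-\delta}}$. Allowing a bounded multiplicative gain, in the spirit of Kenthapadi et al. [2005], therefore does not make auditing tractable.

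Theorem 3.1 shows that the log-supermodular family is easy: the necessary criterion of EFW is also sufficient.

Section 2 fixes notation, and Section 3 treats log-supermodular priors. Section 4 constructs sparse sets of databases whose probability no log-submodular prior can make too small. Section 5 uses these sets to encode bicliques.

## 2. Worlds and Priors

*Worlds.* A *world* is a subset of a fixed set of $n$ records. The set $\Omega$ of worlds has size $N=2^n$. Properties $A,B\subseteq\Omega$ are given as $N$-bit truth tables. We write $AB=A\cap B$ and $\bar A=\Omega-A$. For $p:\Omega\to\mathbb R_+$, we write $p[A]=\sum_{\omega\in A}p(\omega)$.

*Definition* 2.1. A function $p:\Omega\to\mathbb R_+$ is *log-submodular* if
$$p(u)\,p(v)\ge p(u\cap v)\,p(u\cup v)\qquad\text{for all worlds }u,v.$$
It is *log-supermodular* if the reverse inequality always holds. The corresponding families of distributions are $\Pi^-$ and $\Pi^+$. The family $\Pi^{\downarrow}$ consists of the product distributions conditioned on a down-set (a set of worlds closed under taking subsets) of positive probability.

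We have $\Pi^{\downarrow}\subseteq\Pi^-$. Indeed, if $u\cup v$ lies in the down-set, then so do the other three worlds and equality holds. Otherwise the right side is zero.

*Safety.* Following EFW, $\mathrm{Safe}_\Pi(A,B)$ means that $P[AB]\le P[A]P[B]$ for all $P\in\Pi$. Throughout, put
$$S=A-B,\qquad T=B-A,\qquad Y=\bar A\bar B.$$
Expanding both sides gives
$$P[A]P[B]-P[AB]=P[S]P[T]-P[AB]P[Y].\tag{1}$$

*Entropy.* Entropy $H$ is measured with natural logarithms, and $\log$ denotes $\log_2$. We use Gibbs' inequality: if $F\ge0$ and $F(X)>0$ almost surely, then
$$H(X)+\mathbf E\ln F(X)\le\ln\sum_xF(x),\tag{2}$$
with equality when the law of $X$ is proportional to $F$. We also need the standard submodular form of Shearer's lemma [Chung et al. 1986; Madiman and Tetali 2010].

**LEMMA 2.2.** *Let $p$ be log-submodular with $p(\varnothing)=1$, and let $p(y)>0$. Then $p$ is positive on all subsets of $y$. If $\omega,\omega'$ are random subsets of $y$ with $\Pr[i\in\omega]+\Pr[i\in\omega']=1$ for all $i\in y$, then*
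$$\ln p(y)\le\mathbf E\ln p(\omega)+\mathbf E\ln p(\omega').$$

PROOF. Positivity follows from $p(z)p(y-z)\ge p(y)$ for $z\subseteq y$. Order the records, let $f=\ln p$, and put $g_i=f(y_{\le i})-f(y_{<i})$. Submodularity gives $f(z)\ge\sum_{i\in z}g_i$ for $z\subseteq y$, with equality at $z=y$. Take expectations for $\omega$ and $\omega'$ and add. □

## 3. Privacy for Log-Supermodular Distributions

**THEOREM 3.1.** *$\mathrm{Safe}_{\Pi^+}(A,B)$ holds if and only if, for every $u\in AB$ and $v\in Y$, one of the worlds $u\cap v$ and $u\cup v$ lies in $S$ and the other lies in $T$. Hence safety can be tested in $O(N^2\log N)$ time.*

We use the Four Functions Theorem [Ahlswede and Daykin 1978]. It states that if $f_1,\dots,f_4:\Omega\to\mathbb R_+$ satisfy $f_1(u)f_2(v)\le f_3(u\cap v)f_4(u\cup v)$ for all $u,v$, then $f_1[\Omega]f_2[\Omega]\le f_3[\Omega]f_4[\Omega]$. EFW apply it with four equal functions, which requires all the intersections to lie in the same one of $S$ and $T$. A reweighting removes this requirement.

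PROOF. Necessity is Proposition 5.9 of EFW. For sufficiency, let $\mathcal I$ and $\mathcal J$ be the sets of all worlds $u\cap v$ and $u\cup v$, respectively, with $u\in AB$ and $v\in Y$. These sets are disjoint. For if $u\cap v=u'\cup v'$, then $u'\subseteq v$, so $u'\cap v=u'\in AB$, contrary to the condition.

Let $P\in\Pi^+$. If $P[S]P[T]=0$, then $P(u)P(v)\le P(u\cap v)P(u\cup v)=0$ for all $u\in AB$ and $v\in Y$, and (1) is zero.

Otherwise put $\rho=P[T]/P[S]$. Define $g=\rho P$ on $S$, $g=P$ on $T$, and $g=0$ elsewhere. For $u\in AB$ and $v\in Y$, the condition gives
$$\rho P(u)P(v)\le\rho P(u\cap v)P(u\cup v)=g(u\cap v)\,g(u\cup v).$$
Apply the Four Functions Theorem to $\rho P1_{AB}$, $P1_Y$, $g1_{\mathcal I}$, and $g1_{\mathcal J}$. Since $\mathcal I$ and $\mathcal J$ are disjoint,
$$\rho P[AB]P[Y]\le g[\mathcal I]\,g[\mathcal J]\le\tfrac14g[\Omega]^2=P[T]^2=\rho P[S]P[T].$$
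Safety follows from (1). □

*Example* 3.2. Write worlds as 4-bit strings. Let $AB=\{1010,0101\}$, $Y=\{1100\}$, and $T=\{0100,1110\}$, and let $S$ contain all other worlds. The condition of Theorem 3.1 holds. One intersection lies in $S$ and the other in $T$, so the sufficient criterion of EFW does not apply.

## 4. Sparse Sets Under Log-Submodular Distributions

We work with words over $\mathbb Z_3$, which will later represent worlds. The goal is Proposition 4.7. It bounds the mass of a large set of worlds by the product of the masses of two sets, each of roughly square-root size.

### 4.1. Noise and Hashing

For a random word $X\in\mathbb Z_3^m$, let $D(X)=m\ln3-H(X)$. Define conditional $D$ in the same way from conditional entropy. The symbol $\xi$ denotes a uniform element of $\{\pm1\}^m$, independent of everything else.

**LEMMA 4.1.** *$D(X+\xi)\le\frac25D(X)$.*

PROOF. First let $m=1$. Let $\mu$ be the law of $X+\xi$, and put $\chi=3\sum_a\mu(a)^2-1$. Apply (2) with $F(x)=\mu(x+1)\mu(x-1)$. Here $\mathbf E\ln F(X)=-2H(X+\xi)$ and $\sum_xF(x)=(1-\chi/2)/3$. Hence
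$$D(X)-2D(X+\xi)\ge-\ln(1-\chi/2)\ge\chi/2.$$
Also $D(X+\xi)=\sum_a\mu(a)\ln(3\mu(a))\le\chi$. This proves the case $m=1$.

The general case is the usual tensorization (cf. Ahlswede and Gács [1976]). With $Z=X+\xi$,
$$D(Z)=\sum_iD(Z_i\mid Z_{<i})\le\sum_iD(Z_i\mid X_{<i})\le\tfrac25\sum_iD(X_i\mid X_{<i})=\tfrac25D(X).\qquad\square$$

**LEMMA 4.2.** *Let $m$ be sufficiently large, let $1\le Q\le2^{0.97m}$ be an integer, and put $\Delta=2^m/Q$. In deterministic time $2^{O(m)}$ one can compute $\varphi:\mathbb Z_3^m\to\mathbb Z_Q$ with the following property. For all $x$ and $a$, the set $F_{x,a}=\{e\in\{\pm1\}^m:\varphi(x+e)=a\}$ has size $(1\pm2^{-m/100})\Delta$. Moreover, the sums over $F_{x,a}$ of each $e_i$, and of each $e_ie_j$ with $i\ne j$, are at most $2^{-m/100}\Delta$ in absolute value.*

PROOF. Choose $\varphi$ uniformly at random. There are at most $m^26^m$ requirements, and each bounds the deviation of a sum from its mean. Each deviation is a sum of independent mean-zero variables bounded by 1, with total variance at most $\Delta$.

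In the expansion of its 600th moment, only terms in which every variable that occurs is repeated contribute. Since $\Delta\ge1$, this moment is $O(\Delta^{300})$. On the other hand, $(2^{-m/100}\Delta)^{600}\ge8^m\Delta^{300}$, because $\Delta\ge2^{0.03m}$.

Let $\Phi$ be the sum, over all requirements, of $(\text{deviation}/(2^{-m/100}\Delta))^{600}$. Then $\mathbf E\Phi=O(m^26^m8^{-m})<1$. Given some of the values of $\varphi$, the conditional expectation of $\Phi$ can be computed exactly in time $2^{O(m)}$ by expanding the powers. The method of conditional expectations [Erdős and Selfridge 1973] therefore finds $\varphi$ with $\Phi<1$. □

Averaging over $x$ shows that each fiber of $\varphi$ has size $(1\pm2^{-m/100})3^m/Q$.

For the rest of this section, fix a large integer $k$ and put
$$d=3k,\qquad\varepsilon=2^{-k/100},\qquad W=\mathbb Z_3^d.$$

*Definition* 4.3. A nonempty set $C\subseteq W$ is *smooth* if every random $X\in C$ satisfies
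$$D(X+\xi)\le\tfrac12\bigl(\ln|C|-H(X)\bigr)+2\varepsilon.$$

By Lemma 4.1, $W$ is smooth. The slack between $2/5$ and $1/2$ lets us divide $W$ into exponentially many smooth sets.

**LEMMA 4.4.** *For $1\le M\le2^{0.97k}$, one can compute in time $2^{O(k)}$ a partition of $W$ into smooth sets $C_u$, $u\in\mathbb Z_M$, each of size $(1\pm\varepsilon)3^d/M$.*

PROOF. Take $\psi:\mathbb Z_3^k\to\mathbb Z_M$ from Lemma 4.2. Split words into thirds, and let
$$C_u=\{(x_1,x_2,x_3):\psi(x_1)+\psi(x_2)+\psi(x_3)=u\}.$$
The size bound follows from the fiber sizes of $\psi$.

Let $X\in C_u$ be random, $Z=X+\xi$, and $X'=(Z_1,X_2,X_3)$. If $X$ were uniform on $C_u$, each value of $X'$ would have probability at most
$$\frac{1+\varepsilon}{M|C_u|}\le\exp(3\varepsilon)\,3^{-d}.$$
For general $X$, the data processing inequality for relative entropy therefore gives $D(X')\le\Gamma$, where $\Gamma=\ln|C_u|-H(X)+3\varepsilon$.

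Applying Lemma 4.1 conditionally on $Z_1$,
$$D(Z)\le D(Z_1)+\tfrac25D(X_2,X_3\mid Z_1)=\tfrac35D(Z_1)+\tfrac25D(X')\le\tfrac35D(Z_1)+\tfrac25\Gamma.$$
The same bound holds with $Z_2$ or $Z_3$ in place of $Z_1$. Average the three bounds and use $\sum_jD(Z_j)\le D(Z)$. This gives $D(Z)\le\frac15D(Z)+\frac25\Gamma$, so $D(Z)\le\Gamma/2$. □

### 4.2. The Sparse Sets

*Definition* 4.5. Let $r\ge2$ and $2\le Q\le2^{0.97d}$, and take $\varphi:W\to\mathbb Z_Q$ from Lemma 4.2. For $\tau\in\{0,1\}$, define
$$\mathcal Z_\tau(r,Q)=\{z\in W^r:\varphi(z_1)+\tau=\varphi(z_2)=\dots=\varphi(z_r)\},\qquad\sigma(r,Q)=3^{rd}Q^{1-r}.$$

The sets $\mathcal Z_0(r,Q)$ and $\mathcal Z_1(r,Q)$ are disjoint. Each has size at most $(1+\varepsilon)^r\sigma(r,Q)$.

Call a random word $Z$ *balanced around* $X$ if, conditionally on $X$, each coordinate of $Z-X$ is uniform on $\{\pm1\}$. The coordinates need not be independent. The next proof reuses one random seed across several blocks, an idea from block-source extraction [Chor and Goldreich 1988; Nisan and Zuckerman 1996].

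**LEMMA 4.6.** *Let $C$ be a product of $r$ smooth sets, let $X\in C$ be random, and let $\tau\in\{0,1\}$. There is a random $Z\in\mathcal Z_\tau(r,Q)$, balanced around $X$, with*
$$H(Z)\ge\tfrac12H(X)+\ln\frac{\sigma(r,Q)}{\sqrt{|C|}}-6rd^2\varepsilon.$$

PROOF. We first construct an exactly balanced distribution on each set $F=F_{x,a}$. Put $\Delta=2^d/Q$ and
$$b=\Delta^{-1}\sum_{e\in F}e,\qquad\Lambda=\Delta^{-1}\sum_{e\in F}ee^{\mathsf T}.$$
All entries of $b$ and $\Lambda-I$ are at most $\varepsilon$ in absolute value. Since $d\varepsilon<1/5$ for large $k$, the vector $g=-\Lambda^{-1}b$ exists and has $\|g\|_\infty\le2\varepsilon$.

Let $\pi_{x,a}$ be the distribution on $F$ proportional to $1+\langle g,e\rangle$. Its mean is zero because $b+\Lambda g=0$. Each $e\in F$ satisfies
$$\pi_{x,a}(e)\ge\frac{1-2d\varepsilon}{(1+2d\varepsilon)(1+\varepsilon)\Delta}\ge\frac{1-5d\varepsilon}{\Delta}.$$

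Write $X=(X_1,\dots,X_r)$, with $X_j$ in the $j$th smooth factor $C^{(j)}$. Choose a uniform seed $V\in\mathbb Z_Q$ independently of $X$. Put $V_1=V-\tau$, and $V_j=V$ for $j\ge2$. Given $X$ and $V$, draw the differences $Z_j-X_j$ independently from $\pi_{X_j,V_j}$. Then $Z\in\mathcal Z_\tau(r,Q)$, and $Z$ is balanced around $X$.

Given $X$ alone, each $e\in\{\pm1\}^d$ is the value of $Z_j-X_j$ with probability at least $(1-5d\varepsilon)2^{-d}$. So, conditionally on $X_{<j}$, the law of $Z_j$ is a mixture that gives weight $1-5d\varepsilon$ to the law of $X_j+\xi$. Concavity of entropy and smoothness give
$$H(Z_j\mid X_{<j})\ge d\ln3-\tfrac12\bigl(\ln|C^{(j)}|-H(X_j\mid X_{<j})\bigr)-6d^2\varepsilon.\tag{3}$$

Each $Z_j$ determines $V$. Given $X_{<j}$ and $V$, the variables $Z_{<j}$ and $Z_j$ are independent. Finally, $V$ is independent of $X_{<j}$. Therefore
$$\begin{aligned}H(Z)&=\ln Q+\sum_jH(Z_j\mid Z_{<j},V)\\&\ge\ln Q+\sum_jH(Z_j\mid X_{<j},V)\\&=(1-r)\ln Q+\sum_jH(Z_j\mid X_{<j}).\end{aligned}$$
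Substitute (3) and apply the chain rule to $X$. □

*Words as worlds.* Give each position $i$ of a word three records $(i,0),(i,1),(i,2)$. A *segment* consists of $d$ positions and their $3d$ records. A word $x$ on some collection of segments defines two worlds:
$$[x]=\{(i,a):a\ne x_i\},\qquad\langle x\rangle=\{(i,x_i)\}.$$
If $Z$ is balanced around $x$, then $\langle Z\rangle$ is a subset of $[x]$ that contains each record of $[x]$ with probability exactly $1/2$.

**PROPOSITION 4.7.** *Fix $r$ segments, and two disjoint sets $I,J$ of records outside them. Let $C\subseteq W^r$ be a product of smooth sets. Every log-submodular $p$ with $p(\varnothing)=1$ satisfies*
$$\frac{\sigma(r,Q)^2}{|C|}\sum_{x\in C}p(I\cup J\cup[x])\le\exp(12rd^2\varepsilon)\sum_{z\in\mathcal Z_0(r,Q)}p(I\cup\langle z\rangle)\sum_{z\in\mathcal Z_1(r,Q)}p(J\cup\langle z\rangle).$$

The proof follows the duality between entropy inequalities and Brascamp–Lieb inequalities [Carlen and Cordero-Erausquin 2009].

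PROOF. Call the three sums $\Sigma$, $\Sigma_0$, and $\Sigma_1$. We may assume $\Sigma>0$. Choose $X\in C$ with probability proportional to $p(I\cup J\cup[X])$. Obtain $Z$ and $Z'$ from Lemma 4.6 with $\tau=0$ and $\tau=1$, respectively.

Given $X$, Lemma 2.2 applies to the random subsets $I\cup\langle Z\rangle$ and $J\cup\langle Z'\rangle$ of $I\cup J\cup[X]$. Hence
$$\begin{aligned}\ln\Sigma&=H(X)+\mathbf E\ln p(I\cup J\cup[X])\\&\le H(Z)+\mathbf E\ln p(I\cup\langle Z\rangle)+H(Z')+\mathbf E\ln p(J\cup\langle Z'\rangle)\\&\qquad-\ln\frac{\sigma(r,Q)^2}{|C|}+12rd^2\varepsilon.\end{aligned}$$
By (2), the first four terms of this bound total at most $\ln\Sigma_0+\ln\Sigma_1$. □

## 5. The Complexity of Safety for Log-Submodular Distributions

**THEOREM 5.1.** *Let $\Pi$ be any family with $\Pi^{\downarrow}\subseteq\Pi\subseteq\Pi^-$ for every $n$. Deciding $\mathrm{Safe}_\Pi(A,B)$ from the truth tables of $A$ and $B$ is coNP-hard under deterministic polynomial-time many-one reductions, even when $AB=\{\varnothing\}$.*

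*In particular, there is no $\mathrm{poly}(N)$-time test unless $\mathrm P=\mathrm{NP}$. There is no such test with $\mathrm{poly}(N)$ bits of advice unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

We first give a general encoding of bipartite graphs, which also serves for the approximation result.

### 5.1. Encoding a Graph

Let $G\subseteq\mathbb Z_M\times\mathbb Z_M$ be a bipartite graph, with $M$ larger than a suitable absolute constant. A *biclique* is a subset $L\times R\subseteq G$. We write $a\lesssim b$ for $a\le(1+O(M^{-12}))b$, and $a\approx b$ when this holds in both directions. For a nonnegative vector $s$, let $\|s\|$ be the sum of its entries.

**PROPOSITION 5.2.** *Given $G$ and rationals $c\in[M^{-7},M]$ and $\lambda\in[M^{-1},1]$, one can construct in polynomial time properties $A,B$ on $O(\log M)$ records, with $AB=\{\varnothing\}$, such that:*

(a) *If $G$ has a biclique with at least $K\ge1$ edges, then some $P\in\Pi^{\downarrow}$ satisfies*
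$$\frac{P[A\mid B]}{P[A]}\gtrsim\frac1{\lambda^2(1+c/\sqrt K)^2}.$$

(b) *$\mathrm{Safe}_{\Pi^-}(A,B)$ holds provided that all $s,t\in\mathbb R_+^M$ and $\theta\ge0$ satisfy*
$$\sum_{(u,v)\in G}\min(s_ut_v,\theta)\le(1-M^{-11})\,\lambda^2\Bigl(c\sqrt\theta+\sqrt{\|s\|\|t\|}\Bigr)^2.\tag{4}$$

*Parameters.* Use Section 4 with $k=\lceil1300\log M\rceil$, so that $d^2\varepsilon=O(M^{-12})$. Take the partition $(C_u)$ of Lemma 4.4, and set
$$Q_1=\bigl\lceil(3^{3d}/\lambda)^{1/5}\bigr\rceil,\qquad Q_*=\bigl\lceil(M3^{4d}/(c\lambda))^{1/7}\bigr\rceil.$$
We have $\frac35\log3<0.951$, $\frac47\log3<0.906$, and $d\ge3900\log M$. So both moduli lie between $3^{4d/7}$ and $2^{0.97d}$, and
$$\sigma(6,Q_1)\approx\lambda3^{3d},\qquad\sigma(8,Q_*)\approx c\lambda3^{4d}/M.\tag{5}$$

*The main worlds.* Use eight segments, so that $n=24d$, and put $h=8d$. Segment 1 encodes a left vertex, and segment 2 encodes a right vertex. Define
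$$\begin{aligned}Y_{uv}&=\{[x]:x\in C_u\times C_v\times W^6\},\\S_u&=\{[x_1]\cup\langle z\rangle:x_1\in C_u,\ z\in\mathcal Z_0(6,Q_1)\},\\T_v&=\{[x_2]\cup\langle z\rangle:x_2\in C_v,\ z\in\mathcal Z_1(6,Q_1)\},\\S_*&=\{\langle z\rangle:z\in\mathcal Z_0(8,Q_*)\},\\T_*&=\{\langle z\rangle:z\in\mathcal Z_1(8,Q_*)\}.\end{aligned}$$
In the second and third lines, $x_1$ lies on segment 1, $x_2$ lies on segment 2, and $z$ lies on segments 3 through 8. All these sets are pairwise disjoint. Put
$$Y_{\rm top}=\bigcup_{(u,v)\in G}Y_{uv},\qquad S_{\rm mid}=S_*\cup\bigcup_uS_u,\qquad T_{\rm mid}=T_*\cup\bigcup_vT_v.$$
Worlds in $Y_{\rm top}$ have size $2h$. Worlds in $S_{\rm mid}\cup T_{\rm mid}$ have size $h$.

*The remaining worlds.* Let $U$ be the set of records in the first four segments. Define three further sets.

- $S_{\rm low}$ contains the worlds of sizes $1,\dots,h-2$, and the worlds of size $h-1$ with exactly one record in $U$.
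- $T_{\rm low}$ contains the other worlds of size $h-1$.
- $Y_{\rm low}$ contains the worlds $\omega\notin S_{\rm mid}\cup T_{\rm mid}$ with $h\le|\omega|<2h$ that are subsets of $[x]$ for some $x\in W^8$.

Let $S=S_{\rm low}\cup S_{\rm mid}$ and $Y=Y_{\rm low}\cup Y_{\rm top}$. Let $T$ contain all other nonempty worlds, so that $T\supseteq T_{\rm low}\cup T_{\rm mid}$. Finally, put
$$A=S\cup\{\varnothing\},\qquad B=T\cup\{\varnothing\}.$$
The truth tables can be computed in time $2^{O(d)}=\mathrm{poly}(M)$ once the moduli are known.

**LEMMA 5.3.** *Every $\omega\in Y_{\rm low}$ is the disjoint union of a world in $S$ and a world in $T_{\rm low}$.*

PROOF. Let $\omega\subseteq[x]$ with $x\in W^8$. There are three cases.

Suppose that $|\omega|\le2h-3$. Choose $h$ records of $\omega$. If exactly one of them lies in $U$, delete it. Otherwise delete one outside $U$, or any one if all lie in $U$. The result belongs to $T_{\rm low}$. The rest of $\omega$ has size between $1$ and $h-2$, so it belongs to $S_{\rm low}$.

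Suppose that $|\omega|=2h-2$. Then $\omega$ has at least $h-2$ records in $U$ and at least $h-2$ outside $U$. One record in $U$ and $h-2$ records outside $U$ form a world in $S_{\rm low}$. The other $h-1$ records include at least $h-3>1$ in $U$, so they form a world in $T_{\rm low}$.

Suppose that $|\omega|=2h-1$. Lemma 4.6, with $X$ constantly equal to $x$, gives a random $Z\in\mathcal Z_0(8,Q_*)$ balanced around $x$. With probability $1/2$, the world $\langle Z\rangle\in S_*$ avoids the one record of $[x]-\omega$. In that case $\langle Z\rangle\subseteq\omega$. The rest of $\omega$ has size $h-1$ and at least $4d-1>1$ records in $U$, so it belongs to $T_{\rm low}$. □

PROOF OF PROPOSITION 5.2(a). Let $L\times R\subseteq G$ with $|L||R|\ge K$. Let $\mathcal D$ be the down-set generated by the sets $Y_{uv}$ with $u\in L$ and $v\in R$.

For $w>0$, give weight $w|L|^{-1/(2d)}$ to each record of segment 1, weight $w|R|^{-1/(2d)}$ to each record of segment 2, and weight $w$ to every other record. Let $p(\omega)$ be the product of the weights in $\omega$ if $\omega\in\mathcal D$, and zero otherwise. Then $P=p/p[\Omega]$ belongs to $\Pi^{\downarrow}$, and $p(\varnothing)=1$.

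Each generating world has weight $w^{2h}/(|L||R|)$. By Lemma 4.4,
$$p[Y_{\rm top}]\approx w^{2h}3^{8d}/M^2.$$

A world of $S_u$ can lie in $\mathcal D$ only if $u\in L$, and then its weight is $w^h/|L|$. A world of $S_*$ has weight at most $w^h/\sqrt K$. By (5),
$$p[S_{\rm mid}]\lesssim w^h\,\frac{3^{4d}}M\,\lambda\Bigl(1+\frac c{\sqrt K}\Bigr).$$
The same bound holds for $p[T_{\rm mid}]$.

Every other world of $\mathcal D\cap(A\cup B)$ has size less than $h$. Indeed, a world of $\mathcal D$ of size at least $h$ lies in $S_{\rm mid}\cup T_{\rm mid}\cup Y$. Therefore, as $w\to\infty$ with the instance fixed,
$$\frac{P[A\mid B]}{P[A]}=\frac{p[\Omega]}{p[A]\,p[B]}\ge\frac{p[Y_{\rm top}]}{\bigl(p[S_{\rm mid}]+O(w^{h-1})\bigr)\bigl(p[T_{\rm mid}]+O(w^{h-1})\bigr)}.$$
A sufficiently large $w$ gives the claim. □

PROOF OF PROPOSITION 5.2(b). Let $P\in\Pi^-$. If $P(\varnothing)=0$, then $P[AB]=0$ and there is nothing to prove. Otherwise put $p=P/P(\varnothing)$. By (1), we must show that $p[Y]\le p[S]p[T]$.

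Split each $\omega\in Y_{\rm low}$ as in Lemma 5.3. Log-submodularity bounds $p(\omega)$ by the product of the weights of its two parts. Different worlds give different pairs of parts, so
$$p[Y_{\rm low}]\le p[S]\,p[T_{\rm low}].\tag{6}$$

Put $s_u=p[S_u]$, $t_v=p[T_v]$, and $\theta=p[S_*]p[T_*]/c^2$. We bound $p[Y_{uv}]$ in two ways.

First apply Proposition 4.7 on the last six segments, with $Q=Q_1$, $C=W^6$, $I=[x_1]$, and $J=[x_2]$. Sum over $x_1\in C_u$ and $x_2\in C_v$. By (5),
$$\lambda^2p[Y_{uv}]\lesssim s_ut_v.$$

Next apply it on all eight segments, with $Q=Q_*$, $C=C_u\times C_v\times W^6$, and $I=J=\varnothing$. Since $|C|\approx3^{8d}/M^2$, this gives $c^2\lambda^2p[Y_{uv}]\lesssim p[S_*]p[T_*]$. That is,
$$\lambda^2p[Y_{uv}]\lesssim\theta.$$

Sum the smaller of the two bounds over $(u,v)\in G$, and use (4). For large $M$, the factor $1-M^{-11}$ absorbs the error in $\lesssim$. Thus
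$$p[Y_{\rm top}]\le\Bigl(\sqrt{p[S_*]p[T_*]}+\sqrt{\|s\|\|t\|}\Bigr)^2\le p[S_{\rm mid}]\,p[T_{\rm mid}],$$
where the last step is the Cauchy–Schwarz inequality. Adding (6) gives $p[Y]\le p[S]p[T]$. □

### 5.2. Exact Testing

It is NP-complete to decide whether a bipartite graph has a biclique with at least $K$ edges [Peeters 2003]. By adding isolated vertices, we may assume that both sides have the same large size $M$, and that $1\le K\le M^2$.

**LEMMA 5.4.** *Suppose that $G$ has no biclique with at least $K$ edges. If $\|s\|=\|t\|=1$ and $(K-\frac12)\theta\le1$, then*
$$\sum_{(u,v)\in G}\min(s_ut_v,\theta)\le1-M^{-6}/64.$$

PROOF. Put $\eta=1/(8M^3)$, $L=\{u:s_u\ge\eta\}$, and $R=\{v:t_v\ge\eta\}$. If $L\times R$ contains a non-edge, the sum is at most $1-\eta^2$, as required.

Otherwise $|L||R|\le K-1$. The pairs outside $L\times R$ contribute at most $2M\eta$. So the sum is at most
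$$(K-1)\theta+2M\eta\le1-\frac1{2K-1}+\frac1{4M^2}\le1-\frac1{4M^2}.\qquad\square$$

PROOF OF THEOREM 5.1. Apply Proposition 5.2 with $c=M^{-7}$ and with a rational $\lambda\le1$ within $M^{-12}$ of $\bigl(1+c/\sqrt{K-1/4}\bigr)^{-1}$.

On $[\frac12,M^2]$, the function $x^{-1/2}$ decreases by at least $M^{-3}/8$ over each interval of length $1/4$. Hence, for large $M$,
$$\lambda\Bigl(1+\frac c{\sqrt K}\Bigr)\le1-M^{-11},\qquad\lambda\Bigl(1+\frac c{\sqrt{K-1/2}}\Bigr)\ge1+M^{-11}.\tag{7}$$

If $G$ has a biclique with at least $K$ edges, then part (a) and the first inequality of (7) give $P\in\Pi^{\downarrow}$ with $P[A\mid B]>P[A]$. So $\mathrm{Safe}_\Pi(A,B)$ fails.

Suppose that there is no such biclique. We verify (4). It is trivial if $s$ or $t$ is zero, so by homogeneity we may assume $\|s\|=\|t\|=1$.

- If $(K-\frac12)\theta\ge1$, the left side of (4) is at most 1. By (7), the right side is at least $(1-M^{-11})(1+M^{-11})^2\ge1$.
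- Otherwise the left side is at most $1-M^{-6}/64$, by Lemma 5.4. The right side is at least $(1-M^{-11})\lambda^2=1-O(M^{-7})$.

Thus $\mathrm{Safe}_{\Pi^-}(A,B)$ holds, and so does $\mathrm{Safe}_\Pi(A,B)$. The reduction is deterministic and $N=\mathrm{poly}(M)$, which also gives the two stated consequences. □

### 5.3. Approximate Testing

We use the Satisfiability Hypothesis in the following equivalent form [MIT Hardness Group 2026, Lemma 2.1]. For no $\alpha>0$ can 3-SAT with $m$ clauses be decided in deterministic time $2^{O(m^{1-\alpha})}$.

**THEOREM 5.5.** *Assume the Satisfiability Hypothesis, and fix $0<\delta<1$. No deterministic $\mathrm{poly}(N)$-time algorithm distinguishes the following two cases, even when $AB=\{\varnothing\}$:*

- *$\mathrm{Safe}_{\Pi^-}(A,B)$ holds;*
- *some $P\in\Pi^{\downarrow}$ has $P[A\mid B]\ge2^{(\log N)^{1-\delta}}P[A]>0$.*

The hard graphs come from Manurangsi's work on densest subgraphs. The following statement combines the PCP theorem of Dinur [2007] with Manurangsi [2026, Theorem 6, Lemma 9, and Equation (1)].

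**THEOREM 5.6 (DINUR; MANURANGSI).** *There is a constant $\kappa>0$ for which the following holds. A 3-SAT instance with $m$ clauses can be transformed in polynomial time into one with $\nu=O(m\,\mathrm{polylog}\,m)$ variables. For any integer $\ell$ with $\nu^{3/4}/\kappa\le\ell\le\nu/2$, put $q=\binom\nu\ell$ and $M=2^\ell q$. From the new instance one can construct, in time $\mathrm{poly}(M)$, a simple graph on $M$ vertices with these properties.*

- *If the original instance is satisfiable, the graph has a clique of size $q$.*
- *Otherwise, for every integer $b\ge1$, there are at most $2^{4\nu}(2^{-\kappa\ell^2/\nu}q)^{2b}$ pairs of $b$-tuples of vertices, repetitions allowed, in which every entry of the first tuple is adjacent to every entry of the second.*

PROOF OF THEOREM 5.5. Put $\alpha=\delta/6$ and $\ell=\lceil\nu^{1-\alpha}\rceil$. We may assume that $\nu$ is large, since bounded $\nu$ is handled by exhaustive search. Let $G$ be the adjacency relation of the graph in Theorem 5.6, viewed as a bipartite graph. Apply Proposition 5.2 with
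$$c=\lfloor q/2\rfloor,\qquad K=c^2,\qquad\lambda=2^{-\lfloor\nu^{1-5\alpha}\rfloor}.$$
These parameters are in range, because $M\ge2^\ell$ and $M\ge q$. Also $\log N=O(\ell\log\nu)=O(\nu)$.

Suppose that the formula is satisfiable. Two disjoint $c$-element subsets of the clique give a biclique with $K$ edges. Part (a) then gives a ratio $\gtrsim1/(4\lambda^2)$. This exceeds $2^{(\log N)^{1-\delta}}$, since $5\alpha<\delta$.

Suppose that the formula is unsatisfiable, and put $b=\lceil4\nu^2/(\kappa\ell^2)\rceil$. The number of pairs of tuples in Theorem 5.6 is then at most $(2^{-\kappa\ell^2/\nu}q^2)^b$.

If $G$ has density $\rho$ on $L\times R$, two applications of Jensen's inequality give at least $\rho^{b^2}(|L||R|)^b$ such pairs. Comparing the two counts, and using $q^2\le9K$, we obtain
$$|G\cap(L\times R)|\le2^{-\kappa\ell^2/(\nu b)}(q^2)^{1/b}(|L||R|)^{1-1/b}\le\beta\,(K+|L||R|),\tag{8}$$
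where $\beta=9\cdot2^{-\kappa\ell^2/(\nu b)}=2^{-\Theta(\nu^{1-4\alpha})}$.

To verify (4), again assume $\|s\|=\|t\|=1$. Pairs with $s_u<\beta/M$ or $t_v<\beta/M$ contribute at most $2\beta$ in total. Group the remaining vertices into the sets
$$L_i=\{u:2^{-i-1}<s_u\le2^{-i}\},\qquad R_j=\{v:2^{-j-1}<t_v\le2^{-j}\}.$$
Only $O(\nu)$ indices are needed on each side, and $|L_i||R_j|\le2^{i+j+2}$. By (8), the pairs in $L_i\times R_j$ contribute at most
$$\beta\,(K+2^{i+j+2})\min(2^{-i-j},\theta)\le\beta\,(K\theta+4).$$
The left side of (4) is therefore $O(\beta\nu^2)(c\sqrt\theta+1)^2$. Since $\beta\nu^2=o(\lambda^2)$, condition (4) holds, and the disclosure is safe.

A $\mathrm{poly}(N)$-time algorithm distinguishing the two cases would thus decide 3-SAT in time $\mathrm{poly}(m)+2^{O(\ell\log\nu)}\le2^{O(m^{1-\alpha/2})}$. This contradicts the hypothesis. □

## 6. Conclusion

The two lattice relaxations of independence lead to opposite answers. For log-supermodular priors, safety is decided by inspecting pairs of worlds. For log-submodular priors, it is coNP-hard, and under the Satisfiability Hypothesis it remains intractable with a large multiplicative tolerance.

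Three questions remain. Our results do not determine whether safety for product distributions can be tested in polynomial time. We have not shown that log-submodular safety belongs to coNP. Finally, Theorem 5.5 concerns the ratio of posterior to prior confidence, and it does not address a fixed additive gain.
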